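# Agnostic Active Learning with Arbitrary Labels: An Additive Star Number for Random Inputs, and a Separation from Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We bound the label complexity of one-pass active learning when no assumption is made about the labels. With iid inputs, the cost of exploration is the star number alone, up to logarithms. With arbitrary inputs, the analogous statement is false, and we determine the missing factor.

### 1.1 Active Learning with Arbitrary Labels

The central theorem of Hsu's dissertation [Hsu10, Theorem 4.3] concerns $n$ iid examples and a class of VC dimension $d$ whose best error rate is $\nu$. Agnostic CAL is as accurate as a supervised learner, and its expected number of queries is

$$2\theta\nu n+\tilde O\big(\theta\sqrt{d\nu n}+\theta d\big),\tag{1.1}$$

where $\theta$ is the disagreement coefficient. The worst case of $\theta$ over distributions is the star number $\mathfrak s$ of the class [HY15]. Hsu asks for variants that work in more adversarial settings [Hsu10, Section 4.3.4].

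We let an adversary choose every label after seeing all the inputs. If the best hypothesis makes $L^*$ mistakes, our learner makes $L^*+\tilde O(\sqrt{dL^*}+d)$ mistakes and queries at most

$$3L^*+\tilde O\big(\sqrt{dL^*}+\mathfrak s\big)\tag{1.2}$$

labels. Here $L^*$ plays the role of $\nu n$. The star number multiplies neither the noise nor the dimension.

### 1.2 Some Motivating Examples

**Tied hypotheses.** Let the inputs be uniform on $s$ points, all labeled $+1$, and let $h_i$ be wrong only at point $i$. Every hypothesis is optimal, so the region of disagreement never shrinks. Yet the majority vote is perfect. We will therefore compare hypotheses with a vote instead of with one another.

**Sparse sets.** Let the class consist of the indicators of at most $d$ out of $s$ points. Suppose the learner has been predicting $-1$ and can afford $R$ extra mistakes. The labels may change at any time, so it must keep checking its predictions. A union bound over the class suggests checking each point at rate $d/R$ for its first $R$ appearances, which costs $ds$ labels. But a hypothesis that is positive on many frequently seen points has already fallen far behind. This suggests checking a point seen $k$ times at rate about $1/k$, which costs $\tilde O(s)$ labels. Our task is to obtain this saving for classes with no product structure.

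### 1.3 Literature Review

Disagreement-based agnostic learners were developed in [BBL06, DHM07, BHLZ10] and refined in [ZC14]. For excess error $\epsilon$ on iid data, there are lower bounds of $\Omega(d\nu^2/\epsilon^2)$ [BDL09] and $\Omega(\min\{\mathfrak s,1/\epsilon\})$ [HY15].

The closest earlier work is that of Hanneke [Han25], who removed $\theta$ from the leading term for iid data. At constant confidence, his bound is $O(d\nu^2/\epsilon^2)+\tilde O(d\min\{\mathfrak s,1/\epsilon\})$. His method isolates a small, difficult region and learns it separately. Section 2 is an online counterpart of that idea.

For arbitrary labels, label-efficient prediction [CLS05] uses order $(n/R)^2\log|\mathcal H|$ labels to obtain regret $R$. Castro, Hellström, and van Erven [CHE23] retain the worst-case supervised regret and query roughly $\sqrt n$ labels under a stochastic gap condition. Chen, Du, and Jamieson [CDJ21] allow corrupted labels on iid inputs, with a label bound proportional to $\theta$.

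### 1.4 Summary of Contributions

Suppose that $L^*\le L$ and the target regret is $R$. Put $\kappa:=1+L/R$. For iid data, read $L\approx\nu n$ and $R\approx\epsilon n$. The table omits powers of $\log(n/\delta)$, where $\delta$ is the failure probability. It hides no factor of $d$ or $\log|\mathcal H|$.

| Result | Inputs | Labels | Queries |
|---|---|---|---|
| [Hsu10] | iid | iid | $\theta d\kappa^2$ |
| [Han25] | iid | iid | $d\kappa^2+\min\{d\mathfrak s,\ dn/R\}$ |
| Theorem 3.2(a) | iid | arbitrary | $d\kappa^2+\min\{\mathfrak s,\ dn/R\}$ |
| Theorem 3.2(b) | arbitrary | arbitrary | $d\kappa^2+\min\{\kappa\mathfrak e,\ dn/R\}$ |

In the last row, $d$ is the Littlestone dimension and $\mathfrak e$ is the eluder dimension. Corollary 3.1 gives (1.2) without knowledge of $L^*$.

One might expect the last row to hold with $\mathfrak e$ in place of $\kappa\mathfrak e$. Theorem 4.1 shows that this fails by a polynomial factor, on classes for which the last row is tight.

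### 1.5 Learning Framework

Let $\mathcal H$ be a class of at least two functions $\mathcal X\to\{\pm1\}$. A stream $(x_1,y_1),\dots,(x_n,y_n)$, with $n\ge2$, is chosen independently of the learner's coins. In round $t$, the learner sees $x_t$, predicts a label, and may then query $y_t$. Let $h^*$ make the fewest mistakes on the stream, and let $L^*$ be their number. The *regret* is the learner's number of mistakes minus $L^*$.

We consider two settings.

- **Random inputs.** The $x_t$ are iid from an unknown distribution $P$. The labels may depend arbitrarily on all of $x_1,\dots,x_n$. Here $d$ is the VC dimension.
- **Arbitrary inputs.** The stream is unrestricted. Here $d$ is the Littlestone dimension.

For $V\subseteq\mathcal H$, the region of disagreement $\mathcal R(V)$ is the set of points on which two members of $V$ differ. We assume that these regions are measurable.

**Definition 1.1.** The *star number* $\mathfrak s$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that, for $i,j\ge1$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

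**Definition 1.2.** An *eluder sequence* is a sequence of labeled points $(x_i,z_i)$ in which each step has a *witness* $h_i\in\mathcal H$, with $h_i(x_j)=z_j$ for $j<i$ and $h_i(x_i)\ne z_i$. The *eluder dimension* $\mathfrak e$ is the greatest length of such a sequence.

The VC dimension is at most $\mathfrak s$, and $\mathfrak s\le\mathfrak e$. See [Han24] for more on these quantities.

Fix $\delta\in(0,1)$ and let $\lambda:=\lceil10\ln(2n/\delta)\rceil$. The notation $\tilde O$ hides only constants and powers of $\lambda$.

Sections 2 and 3 use fewer than $10\lambda$ deviation bounds, each failing with probability at most $2e^{-\lambda}$. The lemmas there are stated on the event that all of them hold, which has probability at least $1-\delta/\lambda$. Bounds on the learner's coins are applied conditionally on the stream, so $h^*$ is fixed. They are uniform in time, so the lemmas also hold for every prefix of the stream, with $L^*$ read as the number of mistakes of $h^*$ on that prefix.

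## 2 Reduction to Supervised Online Learning

We describe a subroutine that hands about $3L^*$ rounds to a supervised learner. On its other rounds it follows a vote and checks the label at rate $\tilde O(d/R)$.

### 2.1 Algorithm

An *expert* $e$ produces predictions $e_t\in\{\pm1\}$ determined by $x_1,\dots,x_t$. The following lemma is known [BPS09, WHGS23]. We include the short proof.

**Lemma 2.1.** *There is a set of $N$ experts, with $\ln N=O(d\lambda^2)$, such that every $h\in\mathcal H$ agrees with some expert on the whole stream.*

*Proof.* Suppose that a deterministic online predictor makes at most $M$ mistakes on $(x_t,h(x_t))_{t\le n}$, for every $h$. For each set of at most $M$ rounds, form an expert that runs the predictor, flips its output on those rounds, and feeds its own outputs back as labels. These $N\le(n+1)^M$ experts suffice.

For arbitrary inputs, the standard optimal algorithm has $M=d$ [Lit88].

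For random inputs, use the one-inclusion predictor [HLW94]. It ignores the order of its training data, and it makes at most $d$ leave-one-out mistakes on any sample labeled by a member of $\mathcal H$. Condition on the multiset of inputs, fix one of its at most $(n+1)^d$ labelings by $\mathcal H$, and reveal the order backward. A mistake in round $t$ has conditional probability at most $d/t$. Lemma A.1 and a union bound give $M=O(d\lambda)$. □

Let $C_0\ge32$ and $C_1\ge2$ be sufficiently large universal constants, and define

$$\Gamma:=C_1\lambda^3,\qquad \Lambda:=\ln(2N)+\Gamma,\qquad p:=\frac{32\Lambda}{R},\qquad \rho:=\frac{C_0\Lambda\kappa}{R}.$$

Thus $\Lambda=\tilde O(d)$. We assume that $\rho\le1$, or equivalently

$$R^2\ge C_0\Lambda(L+R).\tag{2.1}$$

This permits regret as small as the supervised rate $\tilde O(\sqrt{dL}+d)$.

The supervised learner is Hedge, run on the experts with a decreasing learning rate. After any $j$ examples, its expected number of mistakes exceeds that of each expert by at most $2\sqrt{j\ln N}$ [CL06, Theorem 2.3].

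> **Algorithm 2.1 (Core)**
>
> Notes: in every round, the *vote* is $v_t:=\operatorname{sign}\sum_eu(e)e_t$, with ties sent to $+1$.
>
> Initialize: $u(e):=w(e):=1$ for every expert.
>
> On each round $t$ given to the core:
>
> 1. Let $g:=\rho\,\big|\sum_eu(e)e_t\big|$ and $o:=p\sum_{e:\,e_t\ne v_t}w(e)$.
> 2. With probability $o/(o+g)$, *defer*: predict using Hedge. Then, with probability $\rho$, query $y_t$, give the example to Hedge, and multiply each $u(e)$ by $12/11$ if $e_t=y_t$ and by $6/7$ otherwise.
> 3. Otherwise *commit*: predict $v_t$. Then, with probability $p$, query $y_t$ and, for each $e$ with $e_t\ne v_t$, multiply $w(e)$ by $8/7$ if $e_t=y_t$ and by $10/11$ otherwise.

Rounds that are not given to the core will also be committed, meaning that the prediction is $v_t$. A query on a committed round is an *audit*.

A hypothesis $h$ *dissents* in round $t$ if the round is committed and $h(x_t)\ne v_t$. Let $D_t(h)$ count its dissents through round $t$. Let $A$ and $B$ count the dissents of $h^*$ in which it is right and wrong, respectively, and put $D:=A+B$. The regret on committed rounds is then $A-B$. Let $m$ be the number of deferred rounds.

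### 2.2 Correctness Analysis

**Lemma 2.2.** *Let $A_{\rm core}$ and $B_{\rm core}$ be the parts of $A$ and $B$ arising in the core. Then*

$$A_{\rm core}\le\tfrac45B_{\rm core}+R/4,\qquad m\le3L^*+12\Lambda/\rho .$$

*Proof.* We first show that $\sum_e(u(e)+w(e))$ is a supermartingale. Put $c:=-1/11$ if $y_t=v_t$, and $c:=1/7$ otherwise. An audit changes $\sum_ew(e)$ by $co/p$.

Let $u_+\ge u_-$ be the total $u$-weights for and against the vote. A query on a deferred round changes $\sum_eu(e)$ by $u_+/11-u_-/7$ if $y_t=v_t$, and by $u_-/11-u_+/7$ otherwise. In both cases the change is at most $-c(u_+-u_-)=-cg/\rho$. The expected total change is therefore at most

$$\frac{g}{o+g}\,co-\frac{o}{o+g}\,cg=0 .$$

By Ville's inequality, every weight stays below $2Ne^\lambda$.

Next, consider a weight $W$ that, on certain rounds, is multiplied by $f_t$ with probability $q$. Since $1-q(1-1/f_t)\le e^{-q(1-1/f_t)}$, the process $W^{-1}\exp\big(q\sum_t(1-1/f_t)\big)$ is a supermartingale, where the sum is over those rounds. It stays below $e^\lambda$. Hence

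$$q\sum_t(1-1/f_t)\le\ln(2N)+2\lambda\le\Lambda .$$

Apply this to the two weights of the expert that agrees with $h^*$. The weight $w$ gives $p(A_{\rm core}/8-B_{\rm core}/10)\le\Lambda$. If $h^*$ errs on $m'\le L^*$ deferred rounds, the weight $u$ gives $\rho\big((m-m')/12-m'/6\big)\le\Lambda$. Rearranging proves both claims. □

**Lemma 2.3.** *As long as $m\le\bar m:=3L+13\Lambda/\rho$, the deferred rounds contribute at most $2R/3$ to the regret and use $O(\Lambda\kappa^2)$ queries.*

*Proof.* Note that $\bar m\le3(L+R)$. By Lemma A.1, the number $j$ of these queries is at most $2\rho\bar m+\lambda\le3\rho\bar m=O(\Lambda\kappa^2)$.

On a deferred round, let $\Delta_t$ be the learner's loss minus that of $h^*$. Let $\bar\Delta_t$ be its mean under Hedge's distribution, and let $Q_t$ indicate a query. Hedge guarantees $\sum_tQ_t\bar\Delta_t\le2\sqrt{j\ln N}$.

The variables $\Delta_t-Q_t\bar\Delta_t/\rho$ are martingale differences. Their magnitudes and conditional variances are at most $2/\rho$. Lemma A.2 gives

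$$\sum_t\Delta_t\le\frac{2\sqrt{j\ln N}}{\rho}+2\sqrt{\frac{\bar m\lambda}{\rho}}+\frac{2\lambda}{\rho}=O\Big(\sqrt{\bar m\Lambda/\rho}\Big)=O\big(R/\sqrt{C_0}\big).$$

The last implied constant does not depend on $C_0$, so a large $C_0$ suffices. □

Giving every round to the core already yields regret at most $R$, with $\tilde O(d\kappa^2+dn/R)$ queries. It remains to reduce the number of audits.

## 3 Active Learning with Subsampled Version Spaces

We place a sequence of inexpensive tests in front of the core. Each test describes $h^*$ by its dissents on a sparse sample of past rounds, which avoids a union bound over the class.

### 3.1 Algorithm

Assume that $\mathfrak s<\infty$ for random inputs and that $\mathfrak e<\infty$ for arbitrary inputs.

The *levels* are the integers $k_0,2k_0,4k_0,\dots$, where $k_0:=\lceil\Gamma/p\rceil$, ending with the first that is at least $n$. There are at most $\lambda$ levels, and $2\le k_0\le R$. For level $k$, put

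$$p_k:=\frac{\Gamma}{k},\qquad
W_k:=\begin{cases}\mathfrak s&\text{for random inputs,}\\ k\mathfrak e&\text{for arbitrary inputs,}\end{cases}\qquad
\eta_k:=\frac1k\min\Big\{1,\frac{R+k}{W_k}\Big\}.$$

Note that $p_k\le p\le2p_{k_0}$ and $\eta_k\le1/2$.

For a set $I$ of committed rounds, let

$$\mathcal V(I):=\{h\in\mathcal H:h(x_s)=v_s\text{ for all }s\in I\}.$$

This version space is defined by the votes, so it costs no labels.

Round $t$ is *$k$-contested* if some $h$ with $D_{t-1}(h)<k$ has $h(x_t)\ne v_t$.

Level $k$ keeps a sample $T_k$ of committed rounds and a weight $\pi_k(F)$ for every $F\subseteq[n]$. The set $F$ is a guess of the sampled rounds in which $h^*$ dissents. It is *awake* in round $t$ if some $h\in\mathcal V(T_k\setminus F)$ has $h(x_t)\ne v_t$.

For random inputs, the level also keeps a region $G_k$. Write $\#_I(\Delta):=|\{s\in I:x_s\in\Delta\}|$. To *refresh* $G_k$ at time $t$, let $\mathcal R_U:=\mathcal R(\mathcal V(T_k\setminus U))$, choose

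$$U\in\arg\max_{U'\subseteq T_k}\big\{\#_{[t]}(\mathcal R_{U'})-4k|U'|\big\},\tag{3.1}$$

and set $G_k:=\mathcal R_U$. Thus we discard any constraints whose removal greatly enlarges the region of disagreement. Afterward, no short guess $F$ can enlarge it much more.

> **Algorithm 3.1 (Screened CAL)**
>
> Initialize: the core, and $T_k:=\emptyset$, $G_k:=\emptyset$, $\pi_k(F):=\frac14(2n)^{-|F|}$.
>
> For $t=1,\dots,n$:
>
> 1. Obtain $x_t$ and the vote $v_t$. If every hypothesis agrees with the vote, commit without a query and go to Step 4.
> 2. Start at the lowest level at which the round is contested. Visit the levels downward until one accepts. At level $k$:
>    - (a) If $x_t\in G_k$, *skip* the round.
>    - (b) Otherwise, if the awake sets have total weight greater than $1$, *flag* it.
>    - (c) Otherwise, *accept* it: commit, and query with probability $p_k$. If the query shows $y_t\ne v_t$, double the weights of this level's awake sets.
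> 3. If no level accepted, give the round to the core.
> 4. If the round was committed, multiply the awake weights by $1-\eta_k$ at each level $k$ that flagged it. In that case also add $t$ to each $T_k$, independently with probability $1/k$.
> 5. For random inputs, if $t$ is a power of two, refresh every $G_k$.

An *epoch* is an interval $(t_0,2t_0]\cap[n]$, where $t_0$ is a power of two. There are at most $\lambda$ epochs, and they cover every round except the first.

### 3.2 Deviation Bounds for Regions of Disagreement

This subsection concerns random inputs. Let $\mathcal G$ consist of the empty set and the regions of disagreement of all version spaces obtained by labeling a subset of $x_1,\dots,x_n$ in any way. Put $\mathfrak s':=6\mathfrak s\lambda$.

**Lemma 3.1.** *For every interval $I\subseteq[n]$ and every difference $\Delta$ of two members of $\mathcal G$,*

$$\#_I(\Delta)\le2|I|P(\Delta)+\mathfrak s',\qquad |I|P(\Delta)\le2\#_I(\Delta)+\mathfrak s'.\tag{3.2}$$

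*Moreover, at the end of every round $t$, for every level $k$ and every $\Delta\in\mathcal G$,*

$$\#_{[t]}(\Delta)\le m+2k\,\#_{T_k}(\Delta)+k\mathfrak s'.\tag{3.3}$$

*Proof.* Take a minimal set of labeled points defining a nonempty version space. For each of these points, some hypothesis violates that constraint and no other. So there are at most $\mathfrak s$ of them, as observed in [HY15]. Each member of $\mathcal G$ therefore has one of at most $(2n+2)^{\mathfrak s}$ descriptions by indices and labels.

Fix an interval and two descriptions, and condition on the at most $2\mathfrak s$ inputs that they name. The remaining inputs are iid. Lemma A.1 with $z=2\mathfrak s\lambda$ gives (3.2). The total failure probability is at most $2n^2(2n+2)^{2\mathfrak s}e^{-2\mathfrak s\lambda}\le e^{-\lambda}$.

For (3.3), condition on the stream, which fixes $\mathcal G$. Each committed round with $x_s\in\Delta$ enters $T_k$ with probability $1/k$. Apply Lemma A.1 with the same $z$, take a union bound over $\mathcal G$, and add the deferred rounds. □

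In particular, every epoch $I$ that starts after $t_0$ satisfies

$$\#_I(\Delta)\le4\#_{[t_0]}(\Delta)+3\mathfrak s'.\tag{3.4}$$

### 3.3 Correctness Analysis

Fix a level $k$. Let $F^*$ be the set of rounds in the final sample $T_k$ in which $h^*$ dissents. At all times, $h^*\in\mathcal V(T_k\setminus F^*)$. Hence $F^*$ is awake whenever $h^*$ dissents.

Let $b_k$ count the committed rounds that level $k$ flags while $F^*$ is awake. These are the only rounds in which $\pi_k(F^*)$ decreases.

**Lemma 3.2.** $b_k=O\big(D+\lambda k(|F^*|+1)+\lambda^2W_k\big)$.

*Proof.* For arbitrary inputs, fix $F\subseteq[n]$ and consider the committed rounds in which $F$ is awake. Those that enter $T_k\setminus F$, labeled by their votes, form an eluder sequence. So at most $\mathfrak e+|F|$ of them enter $T_k$. By Lemma A.1 with $z=\lambda(|F|+1)$, their total number is at most

$$2k(\mathfrak e+|F|)+2k\lambda(|F|+1).$$

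Since $\sum_Fe^{-\lambda(|F|+1)}\le2e^{-\lambda}$, this holds for all $F$ at once, including $F^*$.

For random inputs, consider the epoch after $t_0$. Let $U$ be the set chosen in (3.1) at time $t_0$, and put $F:=F^*\cap[t_0]$. We have $\mathcal R_U\subseteq\mathcal R_{U\cup F}$. The optimality of $U$ implies that $\Delta:=\mathcal R_{U\cup F}\setminus\mathcal R_U$ satisfies

$$\#_{[t_0]}(\Delta)\le4k|F^*|.$$

Suppose that a round $t$ of this epoch is counted by $b_k$ and that $h^*(x_t)=v_t$. Then $h^*$ and the hypothesis that makes $F^*$ awake disagree at $x_t$. Both belong to the version space defining $\mathcal R_{U\cup F}$, so $x_t\in\mathcal R_{U\cup F}$. The round was not skipped, so $x_t\in\Delta$.

By (3.4), the epoch has at most $16k|F^*|+3\mathfrak s'$ such rounds. Sum over epochs, and add the first round and the $D$ dissents of $h^*$. □

**Lemma 3.3.** *Let $A_k$ be the part of $A$ arising in rounds accepted by level $k$. Then $\sum_kA_k\le(D+R)/20$.*

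*Proof.* Suppose that $A_k>0$. If $k>k_0$, a round accepted at level $k$ is not $k/2$-contested. Since $h^*$ dissents in one such round, $D\ge k/2$. As $k_0\le R$, we have $k\le2D+R$ in every case.

Lemma A.1 gives $|F^*|\le2D/k+\lambda$, and so

$$|F^*|+1=O\big(\lambda(D+R)/k\big).$$

By definition, $\eta_k\le1/k$ and $\eta_kW_k\le(R+k)/k$. Lemma 3.2 therefore gives

$$\eta_kb_k=O\big(\lambda^2(D+R)/k\big).$$

The total weight at level $k$ starts at $\frac14(1+\frac1{2n})^n<\frac12$. Each doubling adds at most $1$, so the total never exceeds $n+1$.

Let $a_k$ be the number of audited rounds among those counted by $A_k$. Each of them doubles $\pi_k(F^*)$. Since $1-\eta_k\ge4^{-\eta_k}$,

$$\tfrac14(2n)^{-|F^*|}\,2^{a_k}\,4^{-\eta_kb_k}\le n+1 .$$

Taking logarithms gives $a_k=O(\lambda^2(D+R)/k)$.

Finally, Lemma A.1 gives $p_kA_k\le2a_k+2\lambda$. Thus $A_k=O(\lambda^2(D+R)/\Gamma)$, with an implied constant independent of $C_0$ and $C_1$. Sum over the levels and take $C_1$ large. □

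**Theorem 3.1.** *Assume (2.1). With probability at least $1-\delta$, the regret of Screened CAL on committed rounds is at most $R/3$. If $L^*\le L$, its total regret is at most $R$.*

*Proof.* Lemmas 2.2 and 3.3 give

$$A\le\tfrac45B+\tfrac14R+\tfrac1{20}(A+B+R).$$

Hence $19A\le17B+6R$, and $A-B\le R/3$. If $L^*\le L$, Lemma 2.2 gives $m\le\bar m$, and Lemma 2.3 applies. □

### 3.4 Label Complexity Analysis

A round reaches a level either because it starts there or because the level above skips or flags it. We count these cases in turn.

**Lemma 3.4.** *The number of committed rounds that are $k$-contested, or are skipped by level $k$, is at most $k\mathfrak e$ for arbitrary inputs. It is $\tilde O(m+k\mathfrak s)$ for random inputs.*

*Proof.* For arbitrary inputs, nothing is skipped. Place the committed $k$-contested rounds into $k$ bins, in time order. The hypothesis contesting a round has fewer than $k$ earlier dissents, so some bin contains none of them. Put the round in that bin. Every bin is then an eluder sequence.

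For random inputs, first consider skipped rounds in the epoch after $t_0$. The region $\mathcal R_U$ contains no $x_s$ with $s\in T_k\setminus U$, so (3.3) gives

$$\#_{[t_0]}(\mathcal R_U)\le m+2k|U|+k\mathfrak s'.$$

Comparing $U$ with $\emptyset$ in (3.1) gives $4k|U|\le\#_{[t_0]}(\mathcal R_U)$. Hence $\#_{[t_0]}(\mathcal R_U)\le2m+2k\mathfrak s'$. By (3.4), the level skips $O(m+k\mathfrak s')$ rounds of the epoch.

Now consider contested rounds. The sets $V_t:=\{h:D_t(h)<k\}$ decrease with $t$. There are at most $k$ rounds in which $V_{t-1}$ is nonempty and all its members dissent, because a member present in the last such round dissented in all of them. Every other committed $k$-contested round has $x_t\in\mathcal R(V_{t-1})$.

The first round and the epochs with $t_0<8k$ contain at most $16k$ rounds in total. For $t_0\ge8k$, take $4k$ disjoint intervals $I\subseteq[t_0]$, each of length at least $t_0/(8k)$. Let $m_I$ count the deferred rounds in $I$. Let $\Delta_I$ be the region of disagreement of the version space defined by the committed rounds of $I$.

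We have $\#_I(\Delta_I)\le m_I$. Two applications of (3.2) show that at most $16k(2m_I+\mathfrak s')+\mathfrak s'$ inputs of the epoch lie in $\Delta_I$.

For any two members of $V_{t_0}$, at least $2k$ of the intervals contain no dissent of either. So each point of $\mathcal R(V_{t_0})$ lies in at least $2k$ of the $\Delta_I$. The number of inputs of the epoch in $\mathcal R(V_{t_0})$ is therefore at most

$$\frac1{2k}\sum_I\big(16k(2m_I+\mathfrak s')+\mathfrak s'\big)\le16m+34k\mathfrak s'.$$

Summing over epochs completes the proof. □

**Lemma 3.5.** *If $L^*\le L$, level $k$ flags $\tilde O(L+R+k+\kappa W_k)$ committed rounds.*

*Proof.* By Theorem 3.1, the vote is wrong on at most $L+R$ committed rounds. By Lemma A.1, the number $f$ of doublings at level $k$ is at most

$$2p_k(L+R)+\lambda=\tilde O\big((L+R+k)/k\big).$$

The total weight starts below $1/2$ and gains at most $1$ per doubling. Each committed flagged round removes at least $\eta_k$ and leaves more than $1/2$. So the number of these rounds is at most

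$$\frac f{\eta_k}=\tilde O\Big((L+R+k)\Big(1+\frac{W_k}{R+k}\Big)\Big).$$

Now use $(L+R+k)/(R+k)\le\kappa$. □

**Lemma 3.6.** *If $L^*\le L$, the number of audits is $\tilde O(\Lambda\kappa+\mathfrak s)$ for random inputs and $\tilde O(\Lambda\kappa+\kappa\mathfrak e)$ for arbitrary inputs.*

*Proof.* Consider a committed round with positive audit probability. If its starting level accepts it, charge it to that level. Otherwise, charge it to the last level that skipped or flagged it. A round charged to level $k$ is audited with probability at most $2p_k$.

We have $m\le3L+R$ and $1/k\le32\Lambda/R$. By Lemmas 3.4 and 3.5, the audit probabilities charged to level $k$ sum to

$$\tilde O\big(\Lambda\kappa+\mathfrak s+\kappa\mathfrak s/k\big)\qquad\text{or}\qquad\tilde O\big(\Lambda\kappa+\kappa\mathfrak e\big)$$

in the two respective settings. In the first, $\kappa/k\le32\Lambda\kappa/R\le\rho\le1$. Sum over the levels and apply Lemma A.1. □

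**Theorem 3.2.** *Assume (2.1). There is a learner for which the following holds with probability at least $1-\delta$. If $L^*\le L$, the regret is at most $R$, and the number of queries is*

*(a) $\tilde O\big(d\kappa^2+\min\{\mathfrak s,\ dn/R\}\big)$ for random inputs;*

*(b) $\tilde O\big(d\kappa^2+\min\{\kappa\mathfrak e,\ dn/R\}\big)$ for arbitrary inputs.*

*Proof.* If $dn/R$ attains the minimum, give every round to the core. Otherwise run Screened CAL, and combine Theorem 3.1 with Lemmas 2.3 and 3.6. □

**Corollary 3.1.** *For random inputs, there is a learner that is given no bound on $L^*$ and, with probability at least $1-\delta$, has regret $\tilde O(\sqrt{dL^*}+d)$ while querying at most $3L^*+\tilde O(\sqrt{dL^*}+\mathfrak s)$ labels.*

*Proof.* Proceed in phases $i=0,1,\dots$. Each phase restarts Screened CAL with the same experts, with $L=2^i$, and with $R$ giving equality in (2.1). Then $\rho=1$ and $\Lambda\kappa\le R=O(\sqrt{\Lambda2^i}+\Lambda)$. Epochs are measured from the start of the phase, which is permitted because (3.2) covers all intervals.

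End a phase once it has more than $3L+12\Lambda$ deferred rounds, or more audits than Lemma 3.6 allows. A phase with $2^i\ge L^*$ never ends this way. There are thus at most $\lambda$ phases, and we take a union bound over them.

The first claim of Theorem 3.1 does not require $L^*\le L$, and the stopping rule ensures $m\le\bar m$. So every phase has regret at most its own $R$ against $h^*$. By Lemma 2.2, the deferred rounds of all phases number at most $3L^*+12\Lambda\lambda$. Summing the regrets and audit bounds, and using $d\le\mathfrak s$, proves the claim. □

### 3.5 Discussion

**Optimality for random inputs.** On iid examples, take $L=2\nu n+\lambda$ and $\delta=1/n$, and return the prediction rule of a uniformly random round. Its expected excess error is at most $(R+2)/n$. The lower bounds of [BDL09, HY15] therefore apply. They show that Theorem 3.2(a) is optimal up to logarithms whenever $\mathfrak s\le n/R$. In this range, arbitrary labels cost only logarithmic factors more than iid labels.

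**Small disagreement coefficients.** The comparison of (1.1) with (1.2) is for the worst distribution. For iid data with a small $\theta\ge1$, a simpler screen is available. Let $h^*$ be a hypothesis of least true error, with at most $L$ mistakes on the stream. Give the core only the $k$-contested rounds, for $k=2L+R$, and commit the others without an audit.

By induction and Lemma 2.2, $D\le1.8L+R/4<k$. So every dissent of $h^*$ reaches the core, and the regret bound stands. A contesting hypothesis differs from $h^*$ on at most $2k+m$ earlier inputs. By the relative VC bound [Hsu10, Lemma 5.1], it lies within distance $\tilde O((L+R)/t)$ of $h^*$. Hence $\tilde O(\theta(L+R))$ rounds reach the core. With $\rho=1$, the label count is $3L+\tilde O(\theta\sqrt{dL}+\theta d)$.

**Limitations.** Our learner is improper and randomized, and we do not give an implementation with an error minimization oracle. The stream may not react to the learner's coins. The leading term in Theorem 3.2 carries logarithmic factors, which the iid bound of [Han25] avoids.

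## 4 A Lower Bound for Arbitrary Inputs

We construct classes for which the factor $\kappa$ in Theorem 3.2(b) is necessary. The notation introduced here is local to this section, and labels are written as $0$ and $1$.

### 4.1 Construction

The stream descends a tree. At each stage it presents $b$ blocks, one carrying a hidden codeword and the others carrying noise. The learner must search them all. Random "signatures" prevent a single eluder sequence from doing the same.

Take integers $b,w\ge3$, put $a:=32bw$, and take an integer $r\ge a^4$. Define

$$\ell:=r^2,\qquad n:=ab\ell,\qquad \psi:=\lceil20\ln n\rceil,\qquad K:=a^2\psi .$$

A *node* is a string over $[b]$ of length between $1$ and $a$, and a *leaf* is a node of length $a$. The domain consists of the points $(\alpha,u)$, where $\alpha$ is a node and $u\in[\ell]$.

A leaf $\sigma$ *passes through* $\alpha$ if $\alpha$ is a prefix of $\sigma$. Otherwise, it is *beside* $\alpha$ if the parent of $\alpha$ (possibly the empty string) is a prefix of $\sigma$, and *far from* $\alpha$ if not.

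Draw the following bits independently.

- A *code* with $M:=w^{9r}\ell^2$ rows and $\ell$ columns, whose entries are Bernoulli$(1/w)$.
- *Signature bits* $S(\sigma,(\alpha,u))$. These are Bernoulli$(1/a)$ when $\sigma$ is beside $\alpha$, and Bernoulli$(1/2)$ when it is far from $\alpha$.

A hypothesis is specified by a leaf $\sigma$ and rows $c_1,\dots,c_a$ of the code. Its value at $(\alpha,u)$ is $c_i(u)$ if $\alpha$ is the length-$i$ prefix of $\sigma$. Otherwise its value is $S(\sigma,(\alpha,u))$. Thus $\log|\mathcal H|=O(ar\log n)$.

**Lemma 4.1.** *The bits can be chosen so that all of the following hold.*

1. *Every pattern on at most $rw+1$ columns, with at most $4r+1$ ones, appears in a fraction of the rows that is at least half its probability under independent Bernoulli$(1/w)$ bits.*
2. *Every leaf has at most $2b\ell$ signature bits equal to one on the nodes it is beside.*
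3. *The code, viewed as a class on $[\ell]$, has eluder dimension $O(rw\log n)$.*
4. *There is no sequence of $K$ triples $(\sigma_s,x_s,z_s)$ with distinct leaves and distinct points such that each leaf passes through the nodes of at most $a$ of the points, and $S(\sigma_{s'},x_s)=z_s$ whenever $s<s'$ and this bit is defined.*
5. *Fix a node $\alpha$ and a labeling of $K$ of its points. Among the leaves not passing through $\alpha$, fewer than $a\psi$ have signatures matching this labeling. Fewer than $\psi$ of these are far from $\alpha$.*

*Proof.* We check that each property fails with probability below $1/10$.

(1) Each such pattern has probability at least $w^{-4r-1}4^{-r-1}\ge w^{-9r}$, so its expected number of rows is at least $r^4$. The Chernoff and union bounds give failure probability at most $(2\ell+1)^{rw+1}e^{-r^4/8}$.

(2) The mean is at most $b\ell$, so the failure probability is at most $b^ae^{-b\ell/3}$.

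(3) The witnesses of an eluder sequence are distinct. Its points are also distinct once the last step is removed, since a repeated point carries opposite labels and admits no later witness. A sequence of length $j+1$ therefore prescribes $j(j-1)/2$ distinct entries within its first $j$ steps. The probability that one exists is at most $(2M\ell)^je^{-j(j-1)/(2w)}$. Take $j=\lceil4w\ln(2M\ell)\rceil+1$.

(4) There are at most $n^{3aK}$ candidate sequences. Each prescribes at least $K(K-1)/2-aK\ge K^2/4$ distinct bits, and each bit takes its prescribed value with probability at most $1-1/a$. The failure probability is at most $n^{3aK}e^{-K^2/(4a)}\le n^{-2aK}$.

(5) There are at most $n^{3K}$ ways to choose the node, the labeled points, and a set of $a\psi$ leaves. All the required bits match with probability at most $(1-1/a)^{a\psi K}\le e^{-\psi K}$. For $\psi$ far leaves, the count is again at most $n^{3K}$, and the probability is $2^{-\psi K}$. □

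Fix such a choice from now on.

### 4.2 Eluder Dimension

**Lemma 4.2.** *The class has $\mathfrak e=O(arw\log^2n)$.*

*Proof.* Take an eluder sequence and remove its last step, so that its points are distinct. Call a step *inner* if the leaf of its witness passes through the node of its point, and *outer* otherwise.

After an outer step, no later witness can have the same leaf. So the outer steps have distinct leaves. By property 4, each node has fewer than $K$ outer steps. Applying property 4 to one outer step from each node shows that fewer than $K$ nodes have any. There are thus at most $K^2$ outer steps.

Now select one inner step from each node that has one. A leaf occurs at most $a$ times among these steps, so at least a $1/a$ fraction of them have distinct leaves. By property 4, fewer than $aK$ nodes have an inner step.

Call a node *heavy* if it has more than $K$ inner steps. The other nodes contribute at most $aK^2$ inner steps. The inner steps at a single node form an eluder sequence for the code, so each heavy node contributes $O(rw\log n)$.

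It remains to count the heavy nodes. Order them as $\alpha_1,\alpha_2,\dots$ by the time of their $(K+1)$st inner step. Let $\sigma_i$ be the leaf of the witness at that step, and put $\Sigma_i:=\{\sigma_j:j\ge i\}$. These sets decrease with $i$.

Every member of $\Sigma_i$ belongs to a witness consistent with the first $K$ inner steps at $\alpha_i$. By property 5, fewer than $a\psi$ members of $\Sigma_i$ avoid $\alpha_i$, and fewer than $\psi$ are far from it. Split the indices into three ranges.

- **$|\Sigma_i|\ge2a\psi$.** Let $\Sigma$ be the last set in this range. More than half of $\Sigma$ passes through each $\alpha_i$ in the range. Any two of these nodes therefore share a leaf, so they all lie on one path. There are at most $a$ of them.
- **$2\psi\le|\Sigma_i|<2a\psi$.** The same argument, applied to far leaves, shows that the parents of these nodes lie on one root-to-leaf path. At most $a$ of the nodes are on that path. No leaf passes through two of the others, so their $\sigma_i$ are distinct. These leaves all belong to the first set of the range, so there are fewer than $2a\psi$ of them.
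- **$|\Sigma_i|<2\psi$.** These nodes lie on fewer than $2\psi$ paths, so there are at most $2a\psi$ of them.

There are thus $O(a\log n)$ heavy nodes. Since $aK^2=a^5\psi^2\le ar\psi^2$, the lemma follows. □

### 4.3 Label Complexity Analysis

**Theorem 4.1.** *The class above has Littlestone dimension $O(ar\log n)$ and eluder dimension $O(arw\log^2n)$. Let $R:=b\ell$ and $L:=66bR$. Suppose that on every stream with $L^*\le L$, with probability at least $1-1/n$, a learner has regret at most $R$ and makes at most $q$ queries. Then*

$$q\ge\frac{abrw}{32}-2 .$$

*Proof.* The Littlestone dimension is at most $\log_2|\mathcal H|$, and Lemma 4.2 bounds the eluder dimension.

Choose $\sigma,c_1,\dots,c_a$ independently and uniformly, and let $h$ be the resulting hypothesis. The stream has $a$ stages. Stage $i$ presents, in a fixed order, all the points of the $b$ children of the length-$(i-1)$ prefix of $\sigma$. The *true child*, through which $\sigma$ passes, is labeled by $c_i$. The other children are *decoys*, labeled by independent Bernoulli$(1/w)$ bits.

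The expected number of ones on decoys is at most $ab\ell/w=32b^2\ell$. By property 2, the loss of $h$ exceeds the number of these ones by at most $2b\ell$. The Chernoff bound gives $L^*\le L$ with probability at least $1-1/n$. The learner therefore has expected regret at most $R+2$ and makes at most $q+2$ queries in expectation.

Fix a stage, and condition on the earlier stages and on the learner's coins. The true child and its row are still uniform. Let $P_j$ be the law of the stage's labels when child $j$ is true. Let $P_0$ be the law when all the children are decoys.

Put $g:=rw$. Say that the stage *overflows* if it reaches $\lceil bg/4\rceil$ queries. Let $E_j$ be the event that, up to the overflow or the end of the stage, child $j$ receives at most $g$ queries and at most $4r$ of them return one.

At most $b/4$ children can receive more than $g$ of these queries. Under $P_0$, Markov's inequality shows that the first $g$ queries to a child return more than $4r$ ones with probability at most $1/4$. Hence

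$$\frac1b\sum_jP_0(E_j)\ge\frac12 .\tag{4.1}$$

Consider any transcript that reveals at most $g+1$ labels of child $j$, with at most $4r+1$ ones. By property 1, its probability under $P_j$ is at least half its probability under $P_0$. This has two consequences. First,

$$P_j(\text{overflow})\ge\tfrac12P_0(E_j,\ \text{overflow}).$$

Second, fix a point of child $j$. Let $E'$ be the event that the earlier queries to this child number at most $g$ and return at most $4r$ ones. Under $P_0$, any prediction at this point is wrong with conditional probability at least $1/w$. Appending its label to the transcript gives

$$P_j(\text{mistake at this point})\ge\frac{P_0(E')}{2w}\ge\frac{P_0(E_j,\ \text{no overflow})}{2w}.$$

Let $Q_i$ count the queries in stage $i$, and let $Z_i$ count the learner's mistakes on the true child. The last two displays and (4.1) give

$$\frac{8\,\mathbb E[Q_i]}{bg}+\frac{2w\,\mathbb E[Z_i]}{\ell}\ge\frac12 .$$

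Suppose that $q+2\le abg/32$. Summing over the stages gives $\sum_i\mathbb E[Z_i]\ge a\ell/(8w)=4b\ell$.

On the decoys, the learner's expected loss is at least the expected number of ones. Its expected regret is therefore at least $4b\ell-2b\ell=2R$. This exceeds $R+2$, a contradiction. □

### 4.4 Discussion

In Theorem 4.1, $\kappa=\Theta(b)$, and (2.1) holds with $\delta=1/n$ once $r$ is large. When $w\ge b$, the lower bound is $\tilde\Omega(d\kappa^2+\kappa\mathfrak e)$, which matches Theorem 3.2(b).

Now take $w=b^2$ and $r=a^4$, so that $n=\Theta(b^{28})$. The lower bound then exceeds $d\kappa^2+\mathfrak e$ by a factor $\tilde\Omega(b)$. With random inputs, the same class needs only $\tilde O(d\kappa^2+\mathfrak e)$ labels, by Theorem 3.2(a). So control of the inputs can raise the label complexity polynomially, even when the adversary already controls all the labels and the Littlestone and eluder dimensions are accounted for.

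It remains open whether Theorem 3.2(a) can be attained with an error minimization oracle. The supervised version of that problem is studied in [BH26].

## 5 Bibliographic Notes

The deferral probability in Algorithm 2.1 is chosen in the manner of Blackwell's approachability theorem [Bla56]. Related benefits of abstention appear in [NZ20]. Running a supervised learner on a random subsample follows [CLS05]. Continuing to check hypotheses that appear to be losing, at a reduced rate, is the soft elimination used in [CDJ21].

The threshold rule for the weights $\pi_k$ is modeled on Winnow [Lit88], and the binning argument in Lemma 3.4 follows [RV13]. The aim of paying for the star number without a factor of $\log|\mathcal H|$ was suggested by the offline sparsification theorem of Brakensiek and Guruswami [BG25], which our proofs do not use.

## Appendix A: Deviation Bounds

Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

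**Lemma A.1.** *Let $Z_t\in[0,1]$ be an adapted sequence with conditional means $P_t$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-z}$:*

$$\sum Z_t\le2\sum P_t+z,\qquad \sum P_t\le2\sum Z_t+2z .$$

*Proof.* By convexity, the conditional means of $e^{Z_t}$ and $e^{-Z_t}$ are at most $e^{2P_t}$ and $e^{-P_t/2}$. Apply Ville's inequality. □

**Lemma A.2 ([Fre75]).** *Consider martingale differences of magnitude at most $c$ whose conditional variances sum to at most $V$. With probability at least $1-e^{-z}$, every partial sum is at most $\sqrt{2Vz}+cz$.*
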